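# A Short Proof of the Tracking Bound for Gradient Free Cooperative Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main theorem of Michael, Manzie, Wood, Zelazo and Shames on tracking a moving source with a formation of agents. The proof consists of one chain of inequalities and one minimisation of a continuous function. It uses no gradient flow and imports no growth or error bound theorem. It recovers every constant of the original and gives a smaller limiting radius. The original argument assumes that the composite cost inherits certain properties of the field. We state these as hypotheses, and show by example that the theorem is false without them.

## 1 Introduction

Agents that measure only the values of a scalar field can estimate its gradient by comparing measurements, with an accuracy that depends on their relative positions. Building on [2], Michael et al. [1] add to the field a formation potential that dominates the squared estimation error, and let the agents descend the sum. Their main result [1, Theorem 12] bounds the distance from the network to the moving minimiser set of this composite cost, under the Polyak-Łojasiewicz (PL) inequality. We use the numbering of the arXiv version of [1].

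The proof in [1] has two parts. The first is a recursion for the optimality gap, derived for a single agent and then revisited for the composite cost. This estimate goes back to Polyak [3]. A version with drift and gradient errors also appears in Kim, Madden and Dall'Anese [4].

The second part converts the gap into a distance, using the fact that PL functions grow quadratically away from their minimisers. In [1] this is quoted from Karimi, Nutini and Schmidt [5], who prove it by constructing a gradient flow and bounding its length. Their retrospective [6] singles it out as the difficult implication among those they establish. Liao, Ding and Zheng [7] take another route. They apply a slope criterion for error bounds, due to Ioffe [8] and restated in [9, Lemma 2.5], to the square root of the gap. That criterion rests on Ekeland's variational principle [10], although Drusvyatskiy, Ioffe and Lewis [11, Theorem 5.1] observe that the principle can be avoided in Euclidean space.

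**Contributions.** This paper reduces both parts to elementary calculus. In particular,

- we obtain the recursion for the whole network in a single display, without the preliminary lemmas of [1];
- we replace the gradient flow by one minimisation, which also proves that the composite cost has minimisers;
- we allow fields of either sign, and reduce the formation term of the limiting bound by a factor $c\mu>1$, to a value that is attained;
- we show that the PL and drift hypotheses must be placed on the composite cost.

The underlying ideas are not new. The descent estimate is that of [1,3,4], and absorbing the error into the potential is the idea of [1]. Our minimisation is Ekeland's distance penalty applied directly to the square root used in [7], with the general theory of [8–11] removed. The gain is a complete proof whose only external ingredients are the quadratic Taylor bound and the extreme value theorem.

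Section 2 states the assumptions and the bound to be proved. Section 3 gives the results, Section 4 gives the examples, and Section 5 concludes. Appendices A and B contain the entire proof.

## 2 Problem Formulation

Let $x_k^{(i)}\in\mathbb R^d$ be the position of agent $i\in\{1,\dots,n\}$ at iteration $k$, and let $\mathbf x_k\in\mathbb R^{nd}$ be the stacked state. We write $h^*$ for the infimum of a function $h$, $\mathcal X_h^*$ for its set of minimisers, and $d(x,\mathcal S)$ for the Euclidean distance from a point to a set.

Given fields $f_k:\mathbb R^d\to\mathbb R$, each bounded below, and a formation potential $\phi:\mathbb R^{nd}\to[0,\infty)$, define
$$
F_k(\mathbf x):=\sum_{i=1}^n f_k(x^{(i)}),\qquad \hat f_k:=F_k+\phi .
$$
With $\boldsymbol\varepsilon_k$ the stacked gradient estimation errors, the agents follow
$$
\mathbf x_{k+1}=\mathbf x_k-\alpha\big(\nabla\hat f_k(\mathbf x_k)+\boldsymbol\varepsilon_k\big). \tag{1}
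$$
These are the dynamics (9) of [1]. The statement of Theorem 12 there points to equation (4), but its proof concerns (9). The following assumptions hold for all $k\ge0$ and all $\mathbf x,\mathbf y$.

**Assumption 1** (Lipschitz Gradient). The gradient of $\hat f_k$ is $L$-Lipschitz, so that
$$
\hat f_k(\mathbf y)\le \hat f_k(\mathbf x)+\nabla\hat f_k(\mathbf x)^T(\mathbf y-\mathbf x)+\tfrac L2\|\mathbf y-\mathbf x\|^2. \tag{2}
$$

**Assumption 2** (PL Condition). For a constant $\mu\in(0,L]$,
$$
\tfrac12\|\nabla\hat f_k(\mathbf x)\|^2\ge\mu\big(\hat f_k(\mathbf x)-\hat f_k^*\big).
$$

The restriction $\mu\le L$ is also used in [1], and is automatic unless every $\hat f_k$ is constant.

**Assumption 3** (Bounded Drift). We have $|\hat f_{k+1}(\mathbf x)-\hat f_k(\mathbf x)|\le\eta_0$ and $|\hat f_{k+1}^*-\hat f_k^*|\le\eta^*$.

**Assumption 4** (Formation Bounds the Error). For a constant $c>1/\mu$, we have $\frac c2\|\boldsymbol\varepsilon_k\|^2\le\phi(\mathbf x_k)$.

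These are the premises of the proof in [1]. Assumptions 1 and 2 are asserted there after equation (9), with $L=L_f+L_\phi$ and $\mu=\mu_f$, the subscripts indicating the constants of the field and the potential. Assumption 3 is used at the start of its Appendix C, and Assumption 4 is its Assumption 10. That appendix also takes the field to be nonnegative.

In [1], Assumptions 2 and 3 are treated as inherited from $f_k$ and $\phi$ with the same constants. They are not inherited, and Section 4 shows that the theorem itself fails under that reading.

Throughout, we set
$$
\mu':=\mu-\frac1c,\qquad q:=1-\alpha\mu',\qquad \eta:=\eta_0+\eta^*,\qquad D_k:=d(\mathbf x_k,\mathcal X^*_{\hat f_k}).
$$
The claim of [1, Theorem 12] is then the following.

**Problem 5.** Under Assumptions 1–4, with $f_k\ge0$ and $\alpha\in(0,1/L]$, show that for some $\beta\in\mathcal{KL}$,
$$
\tfrac12D_{k+1}^2\le\beta(D_0^2,k)+\frac{\alpha}{c\mu}\sum_{t=0}^kq^{k-t}\hat f_t^*+\frac{\eta}{\alpha\mu\mu'}, \tag{3}
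$$
$$
\limsup_{k\to\infty}\tfrac12D_k^2\le\frac{\limsup_k\hat f_k^*}{\mu'}+\frac{\eta}{\alpha\mu\mu'}. \tag{4}
$$

The distances in [1] carry an agent superscript. Since $\mathcal X^*_{\hat f_k}\subseteq\mathbb R^{nd}$, we measure them from the stacked state. Each agent then lies within $D_k$ of its position in a nearest optimal configuration.

## 3 Cooperative Gradient Descent

We first relate function values to distances. The PL inequality says that the square root of the gap has slope at least $\sqrt{\mu/2}$ wherever it is positive. After adding a cone of smaller slope, the sum can therefore be minimised only where the gap is zero.

**Lemma 6.** Let $V:\mathbb R^m\to[0,\infty)$ be differentiable, with $\frac12\|\nabla V\|^2\ge\mu V$ everywhere for some $\mu>0$. Then $\mathcal Z:=\{V=0\}$ is nonempty, and for every $x$,
$$
\frac\mu2\,d(x,\mathcal Z)^2\le V(x).
$$

**Proof.** See Appendix A.

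We measure the cost of keeping formation by
$$
\gamma_k:=\hat f_k^*-F_k^*\ge0 .
$$
Unlike $\hat f_k^*$, this quantity is unchanged when a constant is added to the field.

**Theorem 7.** Under Assumptions 1–4, for every $\alpha\in(0,1/L]$ and $k\ge0$, the system (1) satisfies
$$
\tfrac12D_{k+1}^2\le\frac{L}{2\mu}q^{k+1}D_0^2+\frac{\alpha}{c\mu}\sum_{t=0}^kq^{k-t}\gamma_t+\frac{\eta}{\alpha\mu\mu'}. \tag{5}
$$
Consequently,
$$
\limsup_{k\to\infty}\tfrac12D_k^2\le\frac{\limsup_k\gamma_k}{c\mu\mu'}+\frac{\eta}{\alpha\mu\mu'}. \tag{6}
$$
In particular, if $f_k\ge0$ for all $k$, then (3) and (4) hold with $\beta(s,k)=\frac{L}{2\mu}q^{k+1}s$.

**Proof.** See Appendix B.

**Remark 8.** The assumptions can often be checked on the field. If $f_k$ is $\mu$-strongly convex and $\phi$ is convex, then $\hat f_k$ is $\mu$-strongly convex, which gives Assumption 2. If $|f_{k+1}-f_k|\le\delta$ everywhere, then $|\hat f_{k+1}-\hat f_k|\le n\delta$. Taking infima shows that Assumption 3 holds with $\eta_0=\eta^*=n\delta$.

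## 4 Examples

This section examines the statement of the theorem and plays no part in its proof. Note first that (3) and (4) require a normalisation such as $f_k\ge0$. Subtracting a large constant from the field preserves the dynamics and Assumptions 1–4, but can make both right-hand sides negative.

**Example 9** (The formation term in (6) is attained). Take $f_k=0$ and $\phi(\mathbf x)=\phi^*+\frac\mu2\|\mathbf x\|^2$, so that $\gamma_k=\phi^*$ and $\eta=0$. Choose $\mathbf x_0$ with $\frac12\|\mathbf x_0\|^2=\phi^*/(c\mu\mu')$, and let $\boldsymbol\varepsilon_k=-\mu\mathbf x_0$. The state never moves. Since $c\mu\mu'=c\mu^2-\mu$, Assumption 4 holds with equality, and so does (6).

Sums of PL functions are known not to be PL in general [6]. The next example shows that the tracking bound fails as well, even for a convex field and a quadratic displacement potential.

**Example 10** (The PL condition is needed for the composite cost). Let $n=d=2$ and, for all $k$,
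$$
f_k(x)=\tfrac12\max(\|x\|-1,0)^2,\qquad \phi(\mathbf x)=\tfrac14\|x^{(1)}-x^{(2)}-(2,0)\|^2 .
$$
Both functions have 1-Lipschitz gradients and PL constant 1. The composite cost has minimum value $0$, attained only at $x^{(1)}=(1,0)$, $x^{(2)}=(-1,0)$.

Start the agents at $x^{(1)}=(\frac9{10},\frac{27}{40})$ and $x^{(2)}=(-\frac9{10},\frac{27}{40})$. Both points have norm $\frac98$, so
$$
\nabla f_k(x^{(i)})=\big(\pm\tfrac1{10},\tfrac3{40}\big),\qquad \nabla_{x^{(i)}}\phi=\big(\mp\tfrac1{10},0\big),\qquad \phi=\tfrac1{100}.
$$
The errors $\varepsilon_k^{(i)}=(0,-\frac3{40})$ satisfy Assumption 4 with $c=\frac{16}9>1$, and they hold both agents still, away from their optimal positions. The field is static, so $\eta$ may be arbitrarily small. Each of (3) and (4) would therefore force convergence to the optimum, and both fail.

**Example 11** (The drift constants must be those of the composite cost). Let $d=1$ and $n=m+1$, with all agents communicating. Take
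$$
f_0(x)=x^2+1,\qquad f_k(x)=x^2+1+\sin x\quad(k\ge1),
$$
$$
\phi(\mathbf x)=\tfrac12\Big(x^{(1)}+\frac1{\sqrt m}\sum_{i=2}^n x^{(i)}\Big)^2 .
$$
Assumptions 1 and 2 hold with $L=5$ and $\mu=1$, the potential has PL constant 2, and both drift constants of the field are at most 1. Use exact gradients, $\alpha=\frac15$, $c=n$ and $\mathbf x_0=0$. Then $D_0=0$, $\hat f_0^*=n$ and $\mathbf x_1=0$.

By strong convexity and symmetry, the minimiser of $\hat f_1$ has the form $(a,b,\dots,b)$. With $s:=a+\sqrt m\,b$, it satisfies
$$
2a+\cos a+s=0,\qquad 2b+\cos b+s/\sqrt m=0 .
$$
Suppose that (3) held with the drift constants of the field, even for agent 1 alone. At $k=0$ it would give $\frac12a^2\le\frac15+20$ for every $m$. The first equation then bounds $s$, so $b=(s-a)/\sqrt m\to0$ as $m\to\infty$. In the limit the second equation reads $1=0$, a contradiction.

## 5 Conclusion

We have proved the tracking theorem of [1] from one descent estimate and one minimisation, with the original constants and the full range of step sizes. The same argument covers fields of either sign and gives the best coefficient for the formation term in the limit. The PL and drift conditions must be imposed on the composite cost. It would be useful to know which formation potentials preserve the PL inequality for nonconvex fields.

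## Appendix A: Proof of Lemma 6

Fix $x$ and $0<\lambda<\sqrt{\mu/2}$. The function $y\mapsto\sqrt{V(y)}+\lambda\|y-x\|$ is continuous and tends to infinity with $\|y\|$, so it has a minimiser $z$. By the triangle inequality, $\sqrt{V(y)}\ge\sqrt{V(z)}-\lambda\|y-z\|$ for all $y$. If $V(z)>0$, then $\sqrt V$ is differentiable at $z$, and this gives the contradiction
$$
\lambda\ge\|\nabla\sqrt V(z)\|=\frac{\|\nabla V(z)\|}{2\sqrt{V(z)}}\ge\sqrt{\mu/2}.
$$
Hence $z\in\mathcal Z$. Comparing the minimised function at $z$ and at $x$ gives $\lambda\,d(x,\mathcal Z)\le\lambda\|z-x\|\le\sqrt{V(x)}$. Let $\lambda\uparrow\sqrt{\mu/2}$ and square. ∎

## Appendix B: Proof of Theorem 7

Put $v_k:=\hat f_k(\mathbf x_k)-\hat f_k^*$ and $\mathbf g:=\nabla\hat f_k(\mathbf x_k)$, and note that $\phi(\mathbf x_k)=\hat f_k(\mathbf x_k)-F_k(\mathbf x_k)\le v_k+\gamma_k$. Then
$$
\begin{aligned}
v_{k+1}-\eta
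&\le \hat f_k(\mathbf x_{k+1})-\hat f_k^* &&\text{by Assumption 3}\\
&\le v_k-\alpha\,\mathbf g^T(\mathbf g+\boldsymbol\varepsilon_k)+\tfrac\alpha2\|\mathbf g+\boldsymbol\varepsilon_k\|^2 &&\text{by (1), (2) and }\alpha L\le1\\
&= v_k-\tfrac\alpha2\|\mathbf g\|^2+\tfrac\alpha2\|\boldsymbol\varepsilon_k\|^2\\
&\le v_k-\alpha\mu v_k+\tfrac\alpha c(v_k+\gamma_k)=q\,v_k+\tfrac\alpha c\gamma_k &&\text{by Assumptions 2 and 4.}
\end{aligned}
$$
Since $0<\alpha\mu'<\alpha L\le1$, we have $0<q<1$ and $\sum_{j\ge0}q^j=1/(\alpha\mu')$. Applying Lemma 6 to $\hat f_{k+1}-\hat f_{k+1}^*$ and iterating the inequality above,
$$
\frac\mu2D_{k+1}^2\le v_{k+1}\le q^{k+1}v_0+\frac\alpha c\sum_{t=0}^kq^{k-t}\gamma_t+\frac{\eta}{\alpha\mu'} .
$$
The gradient of $\hat f_0$ vanishes at its minimisers, so (2) gives $v_0\le\frac L2D_0^2$. Dividing by $\mu$ proves (5).

If $\bar\gamma>\limsup_t\gamma_t$, then only finitely many $\gamma_t$ exceed $\bar\gamma$, and their weights $q^{k-t}$ tend to zero. The sum in (5) thus has limit superior at most $\bar\gamma/(\alpha\mu')$, which proves (6).

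Finally, $f_k\ge0$ gives $0\le\gamma_k\le\hat f_k^*$. Hence (5) implies (3) and, because $c\mu>1$, (6) implies (4). ∎
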